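\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\begin{document}

\title{A three-point proof that no one-hidden-layer continuum neural network represents $xy$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Inoue, Futamura, and Ninomiya showed that the product $xy$ has no exact representation by a one-hidden-layer continuum neural network, that is, a network of rectified linear units (ReLU) whose weights are functions of the bias.
We derive this result from one convexity inequality at three points near the origin, without derivatives, implicit functions, or a division into cases.
The input weights need only be bounded and measurable, and the output weight integrable and continuous at zero.
Explicit examples show that neither the boundedness nor the continuity can simply be omitted.
\end{abstract}

\maketitle

\section*{Introduction}

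Neural networks with one hidden layer approximate every continuous function on a compact set~\cite{Cy, F}.
When the sum over the hidden units is replaced by an integral, one can ask for an exact representation instead.
Murata studied such integral representations~\cite{M}, and Sonoda and Murata developed them for unbounded activation functions, including the ReLU~\cite{SM}.
More recently, Lee gave explicit ReLU representations of all multivariable polynomials~\cite{Lee}.
In these works, the input weights and the bias vary independently.

Inoue, Futamura, and Ninomiya considered a ``continuum neural network'' in which the bias determines the weights~\cite{IFN}.
It represents every smooth function of one variable, and their main result is that it cannot represent $xy$.
Their argument, the only earlier one known to us, is given as an outline with four cases.
In the principal case, they describe the boundary of the set of active units by an implicit function, pass to a neighbourhood on which the discrete units are linear, and differentiate an integral with a variable endpoint twice.
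The resulting Hessian is singular, whereas that of $xy$ is not.

In this letter, we replace these steps by one observation.
Near the origin, only units with a small bias are active, and they all have nearly the same output weight.
To second order, their total is therefore a multiple of a convex function, whereas $xy$ is a saddle.
The example $xy$ and the attention to zero bias come from~\cite{IFN}.
The convexity of a nonnegative combination of ReLU units is a standard fact, which underlies, for example, the input convex networks of Amos, Xu, and Kolter~\cite{AXK}.

\section*{Materials and methods}

Let $\phi(z)\equiv\max\{z,0\}$ and $L>0$.
For an input ${\bf x}=(x,y)$, the continuum neural network of~\cite{IFN} is
\begin{equation}
\label{eq:net}
N({\bf x})=H({\bf x})+\int_0^L b(\xi)\phi({\bf a}(\xi)\cdot{\bf x}-\xi)\,d\xi,
\qquad
H({\bf x})\equiv-\zeta_0+\sum_{j=1}^J b_{1,j}\phi({\bf c}_j\cdot{\bf x}).
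\end{equation}
Here, ${\bf a}(\xi)=(a_1(\xi),a_2(\xi))$ and $b(\xi)$ are the input and output weights of the unit with bias $\xi$.
The number $J$ and the parameters $\zeta_0, b_{1,j}\in\mathbb{R}$ and ${\bf c}_j\in\mathbb{R}^2$ are arbitrary.

Unless stated otherwise, $b$ is integrable, and ${\bf a}$ is measurable with $|a_1|,|a_2|\le A$ for some $A>0$.
The regularity of the weights in Eq~(\ref{eq:net}) is left implicit in~\cite{IFN}, where the differentiations treat ${\bf a}$ as smooth and $b$ as continuous.
The statement below includes that setting, and indeed all continuous ${\bf a}$ and $b$ on $[0,L]$.

\section*{Results and Discussion}

We prove the following theorem.
{\it If $b$ is continuous at $0$, then there is no $\delta>0$ such that $N(x,y)=xy$ on $[0,\delta]^2$.
In particular, Eq~(\ref{eq:net}) does not represent $xy$ on $[0,L]^2$.}

Suppose that $N(x,y)=xy$ on $[0,\delta]^2$, and set
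\[
G({\bf x})\equiv\int_0^L\phi({\bf a}(\xi)\cdot{\bf x}-\xi)\,d\xi .
\]
This function is nonnegative and convex because $\phi$ is.
For $x,y\ge0$ and $r\equiv x+y$, its integrand is at most $Ar$ and vanishes for $\xi>Ar$.
Hence $G\le A^2r^2$, and replacing $b(\xi)$ by $b(0)$ in Eq~(\ref{eq:net}) causes an error of at most $A^2r^2\sup_{0\le\xi\le Ar}|b(\xi)-b(0)|=o(r^2)$ as $r\to0$.
Thus,
\begin{equation}
\label{eq:freeze}
xy=H(x,y)+b(0)G(x,y)+o(r^2).
\end{equation}
On each ray from the origin in the quadrant, $H$ is an affine function of $r$, and it is $O(r^2)$ by Eq~(\ref{eq:freeze}), so it vanishes.
Taking absolute values in Eq~(\ref{eq:freeze}) now gives $xy=|b(0)|G(x,y)+o(r^2)$.
Because $(t,t)$ is the midpoint of $(2t,0)$ and $(0,2t)$, convexity yields
\[
0\le |b(0)|\Big[G(2t,0)+G(0,2t)-2G(t,t)\Big]=-2t^2+o(t^2),
\]
which is false for small $t>0$.
This completes the proof.

The theorem also excludes $x_1x_2$ for a network with any number $m\ge2$ of inputs, because setting $x_3=\cdots=x_m=0$ leaves a network of the form of Eq~(\ref{eq:net}).

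\medskip

The rest of this section discusses the hypotheses and is not needed for the proof above.
First, we show that the theorem becomes false if either the continuity of $b$ at $0$ or the boundedness of ${\bf a}$ is omitted.
We use the familiar reduction of a product to three squares (see, e.g.,~\cite{Y}).
With ${\bf u}_1=(1,1)$, ${\bf u}_2=(1,0)$, ${\bf u}_3=(0,1)$, and $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,-1)$, we have
\begin{equation}
\label{eq:squares}
xy=\frac{(x+y)^2-x^2-y^2}{2}=\sum_{k=1}^3\sigma_k\int_0^{2L}\phi({\bf u}_k\cdot{\bf x}-s)\,ds
\qquad\text{on }[0,L]^2,
\end{equation}
and the integrands vanish for $s>2L$.
We take $H=0$ and fit these three integrals into one.
This follows the idea of E and Wojtowytsch, who indexed the units of a general infinitely wide network by a single interval, although with a free bias~\cite{EW}.
On an interval where $s=s(\xi)$ is smooth, positive, and increasing, the choice
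\begin{equation}
\label{eq:choice}
{\bf a}(\xi)=\frac{\xi}{s}\,{\bf u}_k,\qquad b(\xi)=\sigma_k\frac{ss'}{\xi}
\end{equation}
gives $b(\xi)\phi({\bf a}(\xi)\cdot{\bf x}-\xi)\,d\xi=\sigma_k\phi({\bf u}_k\cdot{\bf x}-s)\,ds$.

For the first example, let $\ell_n=4^{-n}L$.
The intervals $(k\ell_n,(k+1)\ell_n]$ with $k=1,2,3$ and $n\ge1$ partition $(0,L]$.
On each of them, use Eq~(\ref{eq:choice}) with $s=6(\xi-k\ell_n)+2\ell_n$.
For each fixed $k$, the images $(2\ell_n,8\ell_n]$ partition $(0,2L]$, so $N=xy$ on $[0,L]^2$ by Eq~(\ref{eq:squares}).
Both ${\bf a}$ and $b$ are bounded because $1/8\le\xi/s\le2$, but they oscillate as $\xi\to0$.

For the second example, let $\alpha_k=kL/4$.
On $(\alpha_k,\alpha_k+L/8]$, use Eq~(\ref{eq:choice}) with $s=16\sqrt{\xi^2-\alpha_k^2}$, whose range contains $(0,2L]$.
Then $b=256\sigma_k$ on this interval.
Outside the three intervals, set ${\bf a}={\bf 0}$, so that those units contribute nothing, and extend $b$ smoothly.
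Again $N=xy$ on $[0,L]^2$, now with $b$ smooth and ${\bf a}$ unbounded.

The first example also shows that the theorem must be read as one about exact representation.
Approximating its weights in $L^1(0,L)$ by smooth functions with the same bounds gives networks that converge to $xy$ uniformly on $[0,L]^2$, because $\phi$ is Lipschitz continuous.

Finally, the regularity may be placed on ${\bf a}$ instead of $b$.
{\it The conclusion of the theorem also holds if ${\bf a}$ is continuous at $0$ and $b$ is bounded, or if $|{\bf a}(\xi)-{\bf a}(0)|=O(\xi)$ and $b$ is merely integrable.}
Three points again suffice.
Let ${\bf p}=(1,1)$, and choose a unit vector ${\bf v}$ with ${\bf a}(0)\cdot{\bf v}=0$.
At $t{\bf p}$ and $t({\bf p}\pm{\bf v})$, only units with $\xi\le4At$ are active.
Because $\phi$ is $1$-Lipschitz, the values of the integral in Eq~(\ref{eq:net}) at $t({\bf p}\pm{\bf v})$ and at $t{\bf p}$ differ by at most
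\[
t\int_0^{4At}|b(\xi)|\,|{\bf a}(\xi)-{\bf a}(0)|\,d\xi,
\]
which is $o(t^2)$ under either assumption.
The values of $H$ differ by $\gamma_\pm t$ for some constants $\gamma_\pm$.
Hence $N=xy$ on $[0,\delta]^2$ would give $[v_1v_2\pm(v_1+v_2)]t^2=\gamma_\pm t+o(t^2)$.
This forces $\gamma_\pm=0$ and then $v_1v_2=v_1+v_2=0$, contradicting $|{\bf v}|=1$.

\section*{Conclusions}

We obtained the theorem of Inoue, Futamura, and Ninomiya by replacing the output weight with its value at zero and applying midpoint convexity at $(2t,0)$, $(t,t)$, and $(0,2t)$.
The proof never locates the boundary of the set of active units.
For this reason, it needs neither the signs of ${\bf a}(0)$ nor the monotonicity of $\xi-{\bf a}(\xi)\cdot{\bf x}$ used in~\cite{IFN}, and it allows discontinuous input weights.

The examples show that a one-dimensional set of parameters is not in itself an obstacle to representing $xy$.
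The obstacle is that bounded input weights leave only the units with $\xi$ near $0$ active near the origin, and continuity prevents those units from producing both signs of curvature.

\begin{thebibliography}{9}

\bibitem{Cy}
Cybenko G.
\newblock Approximation by superpositions of a sigmoidal function.
\newblock Math. Control Signals Syst. 1989 2(4):303--314.

\bibitem{F}
Funahashi KI.
\newblock On the approximate realization of continuous mappings by neural networks.
\newblock Neural Netw. 1989 2(3):183--192.

\bibitem{M}
Murata N.
\newblock An integral representation of functions using three-layered networks and their approximation bounds.
\newblock Neural Netw. 1996 9(6):947--956.

\bibitem{SM}
Sonoda S, Murata N.
\newblock Neural network with unbounded activation functions is universal approximator.
\newblock Appl. Comput. Harmon. Anal. 2017 43(2):233--268.

\bibitem{Lee}
Lee A.
\newblock Explicit integral representations and quantitative bounds for two-layer ReLU networks.
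\newblock 2026 arXiv:2604.23260.

\bibitem{IFN}
Inoue M, Futamura M, Ninomiya H.
\newblock No one-hidden-layer neural network can represent multivariable functions.
\newblock 2020 arXiv:2006.10977.

\bibitem{AXK}
Amos B, Xu L, Kolter JZ.
\newblock Input convex neural networks.
\newblock Proceedings of the 34th International Conference on Machine Learning 2017 PMLR 70:146--155.

\bibitem{Y}
Yarotsky D.
\newblock Error bounds for approximations with deep ReLU networks.
\newblock Neural Netw. 2017 94:103--114.

\bibitem{EW}
E W, Wojtowytsch S.
\newblock Representation formulas and pointwise properties for Barron functions.
\newblock 2020 arXiv:2006.05982.

\end{thebibliography}
\end{document}
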